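# Robust Quickest Change Detection in Non-Stationary Processes with Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust change detection is studied when the data are i.i.d. with a known density $f$ before the change and only their marginal densities are constrained after it. The post-change process is independent of the pre-change data, but its own dependence is arbitrary. The marginal families are assumed to have a common least favorable density $\bar g$, equivalent to $f$, with $0<I=D(\bar g\,\|\,f)<\infty$. Under Lorden's criterion with mean time to false alarm $\gamma$, the minimax delay is determined up to absolute constant factors for every $\gamma\ge1$. It is governed by the lower tail of the likelihood ratio. For a Gaussian mean shift of at least $\bar\mu$ standard deviations, it is asymptotic to $\gamma\exp(-\bar\mu\sqrt{2\log\gamma}-\bar\mu^2/2)$. An integral test decides when the delay is logarithmic. In that case, and in the Bayesian problem with a geometric prior, the leading constant is the value of a variational problem and strictly exceeds the classical constant. If the dependence has range $m$, the classical delay $(\log\gamma)/I$ is retained to first order if and only if $m=o(\log\gamma)$.

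## 1. Introduction

The basic model of quickest change detection (QCD) is a sequence of independent observations $\{X_n\}$ whose density switches from $f$ to $g$ at an unknown time $\nu$. An alarm should follow the switch quickly and should seldom precede it. The asymptotic performance depends on $f$ and $g$ through the divergence $I=D(g\,\|\,f)=\int g\log(g/f)$.

When $\nu$ is geometric with parameter $\rho$ and the false alarm probability is at most $\alpha$, the Shiryaev test is optimal. Its delay is asymptotic to $|\log\alpha|/(I+|\log(1-\rho)|)$ (Shiryaev 1963; Tartakovsky and Veeravalli 2005). When $\nu$ is an unknown constant and the mean time to a false alarm is at least $\gamma$, the optimal rule is the CUSUM test

$$\tau_c=\min\Big\{n\ge1:\ \max_{1\le k\le n}\sum_{i=k}^n\log\frac{g(X_i)}{f(X_i)}\ge A\Big\}.\tag{1.1}$$

Its delay is asymptotic to $(\log\gamma)/I$ (Page 1954; Lorden 1971; Moustakides 1986).

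Hou et al. (2023) allow the post-change density at time $n$ to be any member $g_n$ of a known family $\mathcal P_n$. They show that if the families have a common least favorable density $\bar g$, then the two classical tests designed for $\bar g$ are exactly robust optimal. The families constrain one observation at a time, and the assumption of independence supplies the rest of the joint law.

We ask what the least favorable law (LFL) guarantees by itself:

> If every post-change observation is at least as informative as a draw from $\bar g$, but their dependence is unknown, how quickly can the change be detected?

The answer is of a different kind from the classical one. Large likelihood ratios cease to be reliable evidence, because a dependent process can concentrate them on some of its sample paths. The tests that work look instead for a shortage of small likelihood ratios.

Section 2 treats the Bayesian problem. Section 3 gives non-asymptotic bounds for Lorden's problem, and Section 4 gives sharp asymptotics. Section 5 determines how much dependence the classical theory tolerates. Section 6 contains examples.

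### 1.1. Motivating Applications

In the applications considered by Hou et al. (2023), marginal information is easier to justify than independence.

1. *Approaching objects.* A sensor model may give the distribution of one return at a given range. Successive returns share the orientation of the object and the state of the channel.
2. *Public health.* An outbreak raises the distribution of each daily count. The counts are linked through transmission, even when the background counts are nearly independent.

In both cases the dependence arrives with the change, so it cannot be learned from pre-change data.

### 1.2. Contributions and Comparison with Existing Literature

Robust QCD under stochastic boundedness was developed by Unnikrishnan, Veeravalli, and Meyn (2011). It was extended to time-varying laws by Molloy and Ford (2018), Hou et al. (2023), and Hou, Bidkhori, and Banerjee (2024). These are the closest works, and they assume independent observations. So do the main models of Liang, Tartakovsky, and Veeravalli (2023) and Huang, Lee, and Xie (2027), and the composite theory of Ramdas (2026).

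The theory for dependent data works with conditional densities that are known, or known up to a parameter, and with log-likelihood ratios that obey a law of large numbers (Lai 1998; Pergamenchtchikov and Tartakovsky 2015; Molloy and Ford 2016). Marginal constraints provide neither. We know of no earlier determination of the minimax delay in the model studied here.

Our results hold under Assumption (A) of Section 2, which requires a time-invariant LFL with finite divergence. The actual marginals may vary freely within their families.

1. An explicit integral gives Lorden's minimax delay within absolute constant factors, and a counting test attains it (Theorem 3.2).
2. The delay is found to first order when the quantile function of the likelihood ratio varies slowly at zero (Theorem 4.1). This covers the Gaussian and Poisson families.
3. The delay is logarithmic exactly when an integral converges. The leading constant in that case, and in the Bayesian problem with a geometric prior, is given by a variational formula (Theorems 4.3 and 2.4).
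4. For dependence of range $m$, one test has the optimal order for all $m$, and the classical constant is retained exactly when $m=o(\log\gamma)$ (Theorems 5.1 and 5.2).

The first two results extend to periodic LFLs, with the upper constant in the first multiplied by the period (Corollary 4.4).

Several tools are borrowed. The mixture representation of a monotone density is due to Khinchin (1938). Testing by the divergence of a histogram goes back to Hoeffding (1965). Our lower bounds use summation over change points as in Moustakides (1986) and a change of measure as in Lai (1998). Worst cases over couplings appear in Lai and Robbins (1976). Markov's inequality for a count underlies the rule of Rüger (1978) for dependent p-values, where the dependence is under the null hypothesis.

## 2. Robust Optimality in a Bayesian Setting

Before time $\nu$ the observations are i.i.d. with density $f$. From time $\nu$ on,

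$$X_n=Y_n,\qquad Y_n\sim g_n\in\mathcal P_n,\tag{2.1}$$

where the process $\{Y_n\}_{n\ge1}$ is independent of $\nu$ and of the pre-change observations. Let $\mathcal Q_\infty$ be the set of all joint laws $Q$ of such processes. We write $\mathsf P_k^Q$ for the law of the data when $\nu=k$, and $\mathsf P_\infty$ when there is no change.

Stopping times may be randomized. Thus $\mathcal F_n$ is generated by $(X_i,\xi_i)_{i\le n}$, where the $\xi_i$ are i.i.d. uniform on $[0,1]$ and independent of everything else. For a stopping time $\tau$, put $\Delta_k=(\tau-k+1)^+$.

The following assumption is in force throughout, except that Corollary 4.4 allows a periodic LFL. It is the stochastic boundedness condition of Hou et al. (2023) for a time-invariant LFL.

**Assumption (A).** All the densities are equivalent. There is a density $\bar g\in\bigcap_n\mathcal P_n$ with $0<I=D(\bar g\,\|\,f)<\infty$ such that $L=\bar g/f$ satisfies
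$$\mathsf P_g(L(X)\ge s)\ge\mathsf P_{\bar g}(L(X)\ge s)\qquad\text{for all } s,\ n,\text{ and } g\in\mathcal P_n .$$

Let $F(s)=\mathsf P_f(L(X)\le s)$, and let $\ell(u)=\inf\{s:F(s)>u\}$ for $0\le u<1$. The *rank* of $X_n$ is
$$U_n=(1-\xi_n)F(L(X_n)-)+\xi_nF(L(X_n)).$$
Under $f$, the rank is uniform and $L(X_n)=\ell(U_n)$ almost surely (Rüschendorf 2009). Under $\bar g$ it therefore has density $\ell$. This density is nondecreasing, nonconstant, and positive on $(0,1)$. Since $U_n$ is nondecreasing in $L(X_n)$, every post-change rank satisfies

$$\mathsf P(U_n\le p)\le\beta(p):=\int_0^p\ell(u)\,du.\tag{2.2}$$

For a density $h$ on $[0,1]$, write $D(h)=\int h\log h$, so that $D(\ell)=I$. We transfer $h$ to the observation space by setting $h^\#(x)=f(x)\,\mathsf E[h(U_n)\mid X_n=x]$. This map is linear and monotone, and by Jensen's inequality

$$1^\#=f,\qquad \ell^\#=\bar g,\qquad D(h^\#\,\|\,f)\le D(h).\tag{2.3}$$

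Now let $\nu$ be geometric with parameter $\rho\in(0,1)$, so that $\mathsf P(\nu>n)=e^{-rn}$ with $r=|\log(1-\rho)|$. The false alarm probability is $\mathsf P(\tau<\nu)=\mathsf E_\infty[e^{-r\tau}]$. The value of the robust problem is
$$\mathcal B(\alpha)=\inf_{\tau:\ \mathsf P(\tau<\nu)\le\alpha}\ \sup_{Q\in\mathcal Q_\infty}\mathsf E^Q[(\tau-\nu)^+].$$

Its asymptotics are described by the following constant.

**Definition 2.1 (Schedule).** A *schedule* is a random function $t\mapsto h_t$ from $(0,\infty)$ to the densities on $[0,1]$ with these properties:

- it has finitely many realizations, each a step function with finitely many steps;
- $h_t=\ell$ for all large $t$;
- $\mathsf E[h_t]=\ell$ for every $t$.

For $r\ge0$, define
$$\zeta_r=\sup\Big\{t\ge0:\int_0^t\big(r+D(h_s)\big)\,ds\le1\Big\},\qquad C_r=\sup_{\text{schedules}}\mathsf E[\zeta_r].$$

Thus $C_r$ is the longest expected time needed to collect one unit of information when only the mean of the density is prescribed. Each $h_t$ is bounded by a multiple of $\ell$, so $D(h_t)<\infty$. The constant schedule gives the classical value $1/(r+I)$. It is never the worst schedule.

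**Lemma 2.2.** *For every $r\ge0$ and $\delta>0$, there is a schedule that equals $\ell$ outside a half-open interval of length $\delta$ and has $\mathsf E[\zeta_r]>1/(r+I)$. If $r>0$, then $C_r<1/r$.*

*Proof.* Since $\ell$ is nonconstant, there is a function $v$ with $|v|\le1$, $\int v\ell=0$ and $c=\int v\ell\log\ell>0$. The densities $h^x=\ell(1+xv)$, $|x|\le1/2$, satisfy $D(h^x)=I+cx+O(x^2)$. Fix $y\in(0,1/2]$ with $I'=D(h^{-y})<I$.

Let $t_0=1/(r+I)$ and $\delta'=\min(\delta,t_0)/2$, and let $S$ be a fair random sign. Use $h^{Sx}$ on $(t_0-\delta',t_0]$, use $h^{Sy}$ on $(t_0,t_0+\delta']$, and use $\ell$ elsewhere. As $x\downarrow0$,
$$\zeta_r=\begin{cases}t_0-\delta'cx/(r+I)+O(x^2),&S=1,\\ t_0+\delta'cx/(r+I')+O(x^2),&S=-1.\end{cases}$$
Hence $\mathsf E[\zeta_r]>t_0$ for small $x$.

For the second claim, take any schedule and put $z=r\,\mathsf E[\zeta_r]$. We have $\zeta_r\le1/r$ and $\mathsf E\int_0^{\zeta_r}D(h_t)\,dt\le1-z$. The Pinsker and Cauchy–Schwarz inequalities give
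$$\beta(\tfrac12)=r\,\mathsf E\int_0^{1/r}\!\!\int_0^{1/2}h_t(u)\,du\,dt\ \ge\ \frac z2-\sqrt{rz(1-z)/2}.$$
Since $\beta(1/2)<1/2$, this keeps $z$ away from $1$. ∎

We now define a *histogram test* with parameters $r\ge0$, $b>0$, $\delta\in(0,1)$ and $J\in\mathbb N$. Divide $[0,1]$ into $M$ equal cells, and let $\ell_M$ be the cellwise average of $\ell$. By Jensen's inequality and Fatou's lemma, $0\le I-D(\ell_M)\to0$. Choose $M$ so that $I-D(\ell_M)\le J^{-2}$.

Divide time into consecutive blocks of length $w=\lceil\delta(1+\delta)b\rceil$. Let $\hat h_i$ be the histogram density of the ranks in block $i$, and set
$$\tau_h=w\cdot\min\Big\{j\ge1:\ \delta\sum_{i=(j-J)^++1}^{j}\big(r+D(\hat h_i)\big)>1\Big\}.$$

**Lemma 2.3.** *For all $j,k\ge1$ and $Q\in\mathcal Q_\infty$, the test $\tau_h$ satisfies*
$$\mathsf P_\infty(\tau_h=jw)\le(w+1)^{MJ}e^{rjw-(1+\delta)b},\tag{2.4}$$
$$\mathsf E_k^Q[\Delta_k\wedge Jw\mid\mathcal F_{k-1}]\le\frac w\delta\big((1+\delta)C_r+3\delta\big).\tag{2.5}$$

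*Proof.* Under $\mathsf P_\infty$, a histogram takes at most $(w+1)^M$ values, and the value $h$ has probability at most $e^{-wD(h)}$ (Cover and Thomas 2006, Section 11.1). Thus $\mathsf E_\infty[e^{wD(\hat h_i)}]\le(w+1)^M$. An alarm at time $jw$ requires $w\sum D(\hat h_i)>w/\delta-rjw$, where the sum has at most $J$ independent terms. Markov's inequality gives (2.4).

For (2.5), relabel the first $J$ blocks that lie entirely after the change as $1,\dots,J$. Let $R$ be the largest $j\in\{0,\dots,J\}$ with
$$\delta\sum_{i=1}^j\big(r+D(\hat h_i)\big)\le1 .$$
Then $R$ is independent of $\mathcal F_{k-1}$. If $R<J$, the test has stopped by the end of block $R+1$. Hence $\Delta_k\wedge Jw\le(R+2)w$ in all cases. We bound $\mathsf E[R]$ by building a schedule from the histograms.

Regard histograms as vectors in $\mathbb R^M$. By (2.2), the first $j$ entries of $\mathsf E[\hat h_i]$ have a sum no larger than the first $j$ entries of $\ell_M$. Since $\ell_M$ is nondecreasing, $\mathsf E[\hat h_i]$ majorizes $\ell_M$. By the theorem of Hardy, Littlewood, and Pólya (1952), there is a nonrandom doubly stochastic matrix $A_i$ with $A_i\mathsf E[\hat h_i]=\ell_M$. Define
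$$\tilde h_i=(A_i\hat h_i)\,\ell/\ell_M,\qquad e_i=\int\tilde h_i\log(\ell/\ell_M).$$
Then $\tilde h_i$ is a random density with mean $\ell$. By convexity,
$$D(\tilde h_i)=D(A_i\hat h_i)+e_i\le D(\hat h_i)+e_i .$$
Jensen's inequality in each cell gives $e_i\ge0$, and $\mathsf E[e_i]=I-D(\ell_M)\le J^{-2}$.

Consider the schedule that uses $\tilde h_1,\dots,\tilde h_J$ in turn, each for a time $\delta/(1+\delta)$, and then uses $\ell$. On the event $\{\sum_i e_i\le1\}$ it has $\zeta_r\ge\delta R/(1+\delta)$. The complementary event has probability at most $1/J$. Therefore $\delta\,\mathsf E[R]\le(1+\delta)C_r+\delta$, and (2.5) follows. ∎

**Theorem 2.4.** *Suppose that (A) holds and that $\nu$ is geometric with parameter $\rho\in(0,1)$. Let $r=|\log(1-\rho)|$. Then*
$$\lim_{\alpha\to0}\frac{\mathcal B(\alpha)}{|\log\alpha|}=C_r,\qquad\text{and}\qquad\frac1{r+I}<C_r<\frac1r .$$

*Proof.* The strict inequalities are Lemma 2.2. Put $b=|\log\alpha|$.

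For the upper bound, choose $J>1/(\delta r)$, so that $\tau_h\le Jw$ always. By (2.4), the false alarm probability is at most $J(w+1)^{MJ}e^{-(1+\delta)b}$. This is below $\alpha$ for large $b$. By (2.5),
$$\limsup_{\alpha\to0}\mathcal B(\alpha)/b\le(1+\delta)\big((1+\delta)C_r+3\delta\big).$$
Now let $\delta\to0$.

For the lower bound, fix a schedule and $\varepsilon\in(0,1)$, and put $s=(1-\varepsilon)b$. Draw a realization $\omega$ of the schedule, and then draw the $Y_i$ independently from the densities $h_{i/s}^\#$. By (2.3), every $Y_i$ has marginal density $\bar g$, so this defines a law in $\mathcal Q_\infty$.

Fix $\omega$ and $k$, and let $\mathsf P_k^\omega$ be the conditional law of the data. Write $\zeta=\zeta_r(\omega)$ and $n=\lfloor s\zeta\rfloor$. Let $\Lambda$ be the log-likelihood ratio of $\mathsf P_k^\omega$ to $\mathsf P_\infty$ on $\mathcal F_n$. It consists of a bounded number of sums of integrable i.i.d. terms. By the law of large numbers and (2.3), $\Lambda/s$ converges in probability to $\int_0^\zeta D(h_t^\#\,\|\,f)\,dt\le1-r\zeta$. Thus

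$$\mathsf P_k^\omega(\Lambda>B)\to0,\qquad B=s(1-r\zeta+\varepsilon).\tag{2.6}$$

A test that meets the false alarm constraint has $\mathsf P_\infty(\tau\le n)\le e^{rn-b}$. Hence, uniformly over such tests,
$$\mathsf P_k^\omega(\tau\le n)\le e^{B+rn-b}+o(1)\le e^{-\varepsilon^2b}+o(1).$$
It follows that $\mathsf E_k^\omega[(\tau-k)^+]\ge(1-o(1))s\zeta$. Averaging over $\omega$ and $k$ and using Fatou's lemma, we get $\liminf\mathcal B(\alpha)/b\ge(1-\varepsilon)\mathsf E[\zeta_r]$. The schedule and $\varepsilon$ were arbitrary. ∎

*Remark 1.* The tests of Hou et al. (2023) cannot be used in this model. Take $\nu=1$ and $Y_n=Y_1\sim\bar g$ for all $n$. The event $L(Y_1)<1$ has positive probability, and on it the CUSUM statistic is never positive. The CUSUM test with a positive threshold therefore has infinite delay. The Shiryaev odds statistic stays bounded on the event $L(Y_1)<1-\rho$. If that event has positive probability, the Shiryaev test has infinite delay for all large thresholds.

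## 3. Robust Optimality in a Minimax Setting

We now treat $\nu$ as an unknown constant. For $m\in\mathbb N$, let $\mathcal Q_m\subset\mathcal Q_\infty$ consist of the laws under which $(Y_i)_{i\le n}$ and $(Y_i)_{i\ge n+m}$ are independent for every $n$. The class $\mathcal Q_1$ is that of Hou et al. (2023). For $1\le m\le\infty$ and $\gamma\ge1$, define
$$\mathrm{WADD}_m(\tau)=\sup_{Q\in\mathcal Q_m}\ \sup_{k\ge1}\ \operatorname{ess\,sup}\mathsf E_k^Q[\Delta_k\mid\mathcal F_{k-1}],\qquad \mathcal V_m(\gamma)=\inf_{\tau:\ \mathsf E_\infty[\tau]\ge\gamma}\mathrm{WADD}_m(\tau).$$

In lower bounds we may assume that $\Gamma=\mathsf E_\infty[\tau]$ is finite, since otherwise $\tau$ can be replaced by $\tau\wedge n$ for a large $n$. The variable $\Delta_k$ vanishes outside the event $\{\tau\ge k\}\in\mathcal F_{k-1}$. Hence, for any laws $Q_k\in\mathcal Q_m$,

$$\Gamma\cdot\mathrm{WADD}_m(\tau)\ge\sum_{k\ge1}\mathsf E_k^{Q_k}[\Delta_k].\tag{3.1}$$

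A nearly worst process comes from Khinchin's representation of $\ell$. Let $\Theta\in[0,1)$ have distribution $(1-\theta)\,d\ell(\theta)$, including an atom of mass $\ell(0)$ at zero. Let $u_\theta$ be the uniform density on $[\theta,1]$. Then $\mathsf E[u_\Theta]=\ell$.

The distribution function of $\Theta$ is $F_\Theta(p)=(1-p)\ell(p)+\beta(p)$ for $p<1$. Also, $\beta(p)=\mathsf E[(p-\Theta)^+/(1-\Theta)]$. These identities give

$$(1-p)\ell(p)\le F_\Theta(p)\le\ell(p),\qquad\beta(p)\le p\,\mathsf P(\Theta<p).\tag{3.2}$$

Define
$$d_\gamma(\theta)=\frac{\log(1+\gamma\theta)}{-\log(1-\theta)},\qquad d_\gamma(0)=\gamma,\quad d_\gamma(1)=0 .$$
This function is continuous. It is strictly decreasing, because its numerator is strictly concave, its denominator is convex, and both vanish at zero. For $\theta\in(0,1)$, the number $d_\gamma(\theta)$ is the root $x$ of $\phi_\theta(x)=\gamma$, where
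$$\phi_\theta(x)=\frac{(1-\theta)^{-x}-1}{\theta}.$$
With $\phi_0(x)=x$ the same holds at $\theta=0$. The function $\phi_\theta$ is convex, and $\phi_\theta(j)=\sum_{i=1}^j(1-\theta)^{-i}$ for integers $j\ge0$.

The quantity that replaces $(\log\gamma)/I$ is the mean of $N_\gamma=d_\gamma(\Theta)$:

$$\Psi(\gamma)=\mathsf E[N_\gamma]=\int_0^\infty\big(1-F(s)\big)\,d_\gamma(F(s))\,ds.\tag{3.3}$$

We next define the *counting test* $\tau_a$. Fix $a\in[1/4,1)$, and put $\psi(a)=1-a+a\log a$ and $K=\lceil2/\psi(a)\rceil$. Then $K\ge5$, with equality at $a=1/4$, and $K\to\infty$ as $a\to1$.

1. For each $n\in\{1,2,4,\dots\}$ with $n<\gamma$, let $\theta_n$ solve $d_\gamma(\theta_n)=n$, and divide time into consecutive blocks of length $Kn$.
2. Such a block *signals* if fewer than $aKn\theta_n$ of its ranks are at most $\theta_n$.
3. Stop at the first time a signaling block ends, or at time $H=\lceil(1+4/K)\gamma\rceil$, whichever comes first.

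Note that $H\le3\gamma$. The false alarm analysis uses the following form of Chernoff's bound.

**Lemma 3.1.** *If $Z$ is binomial with parameters $n$ and $p\in(0,1)$, then $\mathsf P(Z\le anp)\le(1-p)^{n\psi(a)}$.*

*Proof.* Chernoff's bound is $e^{-n\kappa}$, where
$$\kappa=ap\log a+(1-ap)\log\frac{1-ap}{1-p}=\psi(a)p+\sum_{j\ge2}\frac{p^j}j\Big(1-a-a\,\frac{1-a^{j-1}}{j-1}\Big).$$
Since $1-a^{j-1}\le-(j-1)\log a$, each bracket is at least $\psi(a)$. Hence $\kappa\ge-\psi(a)\log(1-p)$. ∎

**Theorem 3.2.** *Suppose that (A) holds, and let $\gamma\ge1$.*

1. *For $1\le m\le\infty$, we have $\mathcal V_m(\gamma)\ge\frac12\big(1+\mathsf E[N_\gamma\wedge m]\big)$.*
2. *The counting test satisfies $\mathsf E_\infty[\tau_a]\ge\gamma$. For all $k$, all $Q\in\mathcal Q_\infty$ and all $t\ge2K$, it also satisfies*
$$\mathsf P_k^Q(\Delta_k>t\mid\mathcal F_{k-1})\le a^{-1}\,\mathsf P(4KN_\gamma>t)\,\mathbf 1\{t<H\}.\tag{3.4}$$
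3. *Consequently,*
$$\tfrac12\big(1+\Psi(\gamma)\big)\le\mathcal V_\infty(\gamma)\le\mathrm{WADD}_\infty(\tau_{1/4})\le10+80\,\Psi(\gamma).$$

*Proof.* (1) Define $Q_k$ as follows. Draw $\Theta$. Given $\Theta=\theta$, draw the $Y_i$ independently, from $u_\theta^\#$ when $k\le i<k+m$ and from $\bar g$ otherwise. All marginals equal $\bar g$, and $Q_k\in\mathcal Q_m$.

Let $\mathsf P_k^\theta$ be the law of the data given $\Theta=\theta$, and put
$$b_j=\sum_{k\ge1}\mathsf P_k^\theta(\tau\ge k+j).$$
Then $b_0=\Gamma$. Since $u_\theta^\#\le f/(1-\theta)$, for $j<m$ we have
$$b_j-b_{j+1}=\sum_k\mathsf P_k^\theta(\tau=k+j)\le(1-\theta)^{-j-1}\sum_k\mathsf P_\infty(\tau=k+j)\le(1-\theta)^{-j-1}.$$
Thus $b_j\ge\Gamma-\phi_\theta(j)$ for $j\le m$.

Let $x=d_\gamma(\theta)\wedge m$. For $j\le x$, convexity gives $\phi_\theta(j)\le\gamma j/x\le\Gamma j/x$. Therefore
$$\sum_k\mathsf E_k^\theta[\Delta_k]=\sum_{j\ge0}b_j\ge\Gamma\sum_{j\ge0}(1-j/x)^+\ge\Gamma\,\frac{1+x}2 .$$
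The last step holds because the trapezoidal rule overestimates the integral of a convex function. Average over $\Theta$ and apply (3.1).

(2) We have $\gamma=\phi_{\theta_n}(n)\le n(1-\theta_n)^{-n}$. By Lemma 3.1, a block of length $Kn$ signals under $\mathsf P_\infty$ with probability at most $(1-\theta_n)^{2n}\le(n/\gamma)^2$. The probability of a signal by time $t$ is therefore at most
$$\sum_n\frac t{Kn}\cdot\frac{n^2}{\gamma^2}\le\frac{2t}{K\gamma}.$$
Hence
$$\mathsf E_\infty[\tau_a]\ge\int_0^{(1+4/K)\gamma}\Big(1-\frac{2t}{K\gamma}\Big)dt=\gamma\Big(1+\frac{4-(1+4/K)^2}K\Big)\ge\gamma .$$

Now consider a block of length $Kn$ that lies entirely after the change. By Markov's inequality, (2.2) and (3.2), for every joint law,

$$\mathsf P(\text{the block does not signal})\le\frac{\beta(\theta_n)}{a\theta_n}\le\frac{\mathsf P(\Theta<\theta_n)}a=\frac{\mathsf P(N_\gamma>n)}a.\tag{3.5}$$

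Given $2K\le t<H$, let $n$ be the largest power of two with $2Kn\le t$. Then $t/(4K)<n<\gamma$. The first $2Kn$ post-change times contain a full block of length $Kn$, which is independent of $\mathcal F_{k-1}$. If it signals, then $\Delta_k\le t$. So (3.5) gives (3.4). For $t\ge H$, use $\Delta_k\le H$.

(3) Take $m=\infty$ in part (1), and integrate (3.4) with $a=1/4$ and $K=5$. ∎

*Remark 2.* The counting test depends on $\bar g$ only through the ranks. In a family with a monotone likelihood ratio, the same test is therefore within a constant factor of optimal for every value of the least favorable parameter on a given side of $f$.

## 4. Sharp Asymptotics of the Minimax Delay

In this section we remove the constant factors in two regimes. The first covers likelihood ratios whose lower tail is thin. Recall that $\ell$ *varies slowly at zero* if $\ell(cp)/\ell(p)\to1$ as $p\downarrow0$ for every $c>0$. This includes the case $\ell(0)>0$.

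**Theorem 4.1.** *Suppose that (A) holds and that $\ell$ varies slowly at zero. Then*
$$\mathcal V_\infty(\gamma)\sim\gamma\,\ell(1/\gamma)\qquad\text{as }\gamma\to\infty .$$

*Proof.* By (3.2), $F_\Theta(p)\sim\ell(p)$ as $p\downarrow0$. Slow variation also gives $\gamma\ell(1/\gamma)\to\infty$.

For the upper bound, the inequality $\log(1+y)\le\sqrt y$ gives $N_\gamma\le\sqrt{\gamma/\Theta}$. Put $S=H/(4K\sqrt\gamma)$. By (3.4),
$$\mathrm{WADD}_\infty(\tau_a)\le2K+\frac1a\int_0^HF_\Theta\Big(\frac{16K^2\gamma}{t^2}\Big)dt=2K+\frac{4K\sqrt\gamma}a\int_0^SF_\Theta(s^{-2})\,ds .$$
Karamata's theorem states that $\int_0^Sq(s)\,ds\sim Sq(S)$ for a locally bounded function $q$ that varies slowly at infinity (Bingham, Goldie, and Teugels 1987, Proposition 1.5.8). The right side is thus asymptotic to $a^{-1}(1+4/K)\,\gamma\ell(1/\gamma)$. Let $a\to1$.

For the lower bound, fix $\tau$ with $\mathsf E_\infty[\tau]\ge\gamma$ and an integer $n\ge1$. Put $s_k=\mathsf P_\infty(\tau>k)$ and
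$$z=\sup_{k\ge0:\ s_k>0}\mathsf E_\infty[(\tau-k)\wedge n\mid\tau>k].$$
Then $ns_{k+n}\le s_k+\dots+s_{k+n-1}\le zs_k$ for every $k$. If $z<n$, summing over blocks of length $n$ gives $\gamma\le z/(1-z/n)$. In all cases, therefore, $z\ge\gamma n/(\gamma+n)$.

Let the $Y_i$ be i.i.d. with density $u_\Theta^\#$ given $\Theta$. The bound $u_\theta^\#\le f/(1-\theta)$ shows that $u_\theta^\#$ is within $\theta$ of $f$ in total variation. On the event $\Theta\le p$, a change at time $k+1$ thus alters the conditional mean of $(\tau-k)\wedge n$ by at most $n^2p$. Hence
$$\mathrm{WADD}_\infty(\tau)\ge F_\Theta(p)\Big(\frac{\gamma n}{\gamma+n}-n^2p\Big).$$
With $n=\lceil c\gamma\rceil$ and $p=1/(c^3\gamma)$, we obtain
$$\liminf_{\gamma\to\infty}\frac{\mathcal V_\infty(\gamma)}{\gamma\ell(1/\gamma)}\ge\frac c{c+1}-\frac1c .$$
Let $c\to\infty$. ∎

The second regime is the logarithmic one. Its lower bound is also needed in Section 5.

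**Lemma 4.2.** *Every schedule satisfies*
$$\liminf_{\gamma\to\infty}\mathcal V_m(\gamma)/\log\gamma\ge\mathsf E[\zeta_0]$$
*with $m=\infty$. If the schedule equals $\ell$ outside a half-open interval of length $\delta$, this holds with $m=\lceil\delta\log\gamma\rceil$. For the constant schedule it holds with $m=1$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and let $s=(1-\varepsilon)\log\gamma$. Define $Q_k$ by drawing a realization $\omega$ and then drawing $Y_{k-1+i}$, $i\ge1$, independently from $h^\#_{i/s}$. The earlier coordinates are independent draws from $\bar g$. In each of the three cases, $Q_k\in\mathcal Q_m$.

Fix $\omega$, and put $n=\lfloor s\zeta_0(\omega)\rfloor$ and $B=(1+\varepsilon)s$. The log-likelihood ratio of the first $n$ post-change observations is independent of $\mathcal F_{k-1}$. As in (2.6), it exceeds $B$ with a probability $\eta\to0$ that does not depend on $k$. Thus
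$$\mathsf P_k^\omega(k\le\tau<k+n)\le e^B\,\mathsf P_\infty(k\le\tau<k+n)+\eta\,\mathsf P_\infty(\tau\ge k).$$
The sum over $k$ is at most $n\gamma^{1-\varepsilon^2}+\eta\Gamma$. This is $o(\Gamma)$, uniformly over tests with $\Gamma\ge\gamma$. Therefore
$$\sum_k\mathsf E_k^\omega[\Delta_k]\ge n\sum_k\mathsf P_k^\omega(\tau\ge k+n)\ge(1-o(1))\,n\Gamma .$$
Average over $\omega$, apply (3.1), and let $\varepsilon\to0$. ∎

**Theorem 4.3.** *Suppose that (A) holds, and consider the condition*
$$\int_0^1\frac{ds}{\mathsf P_f(L(X)\le s)}<\infty.\tag{4.1}$$

1. *If (4.1) fails, then $\mathcal V_\infty(\gamma)/\log\gamma\to\infty$.*
2. *If (4.1) holds, then $\mathcal V_\infty(\gamma)\sim C_0\log\gamma$, and $1/I<C_0<\infty$.*

*Proof.* We have $\mathsf E[1/\Theta]=\int_0^\infty(1-F(s))/F(s)\,ds$. Since $F(1)>0$ and $\int_0^\infty(1-F)=1$, condition (4.1) is equivalent to $\mathsf E[1/\Theta]<\infty$.

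If it fails, Fatou's lemma gives
$$\liminf_{\gamma\to\infty}\Psi(\gamma)/\log\gamma\ge\mathsf E\big[1/|\log(1-\Theta)|\big]=\infty .$$
Part (1) then follows from Theorem 3.2.

Suppose it holds. Lemmas 4.2 and 2.2 give $\liminf\mathcal V_\infty(\gamma)/\log\gamma\ge C_0>1/I$. Since $N_\gamma\le\log(1+\gamma)/\Theta$, Theorem 3.2 then shows that $C_0<\infty$.

For the matching upper bound, put $b=\log\gamma$ and fix $\delta\in(0,1)$. Choose $J$ so that $4\,\mathsf E[(40/\Theta-J\delta)^+]\le\delta$. Let $\tau_h$ be the histogram test with $r=0$. Let $\tau'$ be the counting test with $a=1/4$, designed for $2\gamma$. We use $\tau=\tau_h\wedge\tau'$.

Since $\tau'\le6\gamma$, the bound (2.4) gives
$$\mathsf E_\infty[\tau]\ge2\gamma-6\gamma\,\mathsf P_\infty(\tau_h\le6\gamma)\ge2\gamma-36\,(w+1)^{MJ}\gamma^{1-\delta}.$$
This is at least $\gamma$ for large $\gamma$.

For large $\gamma$ we also have $N_{2\gamma}\le2b/\Theta$ and $Jw\ge\max(10,J\delta b)$. Applying (3.4) to $\tau'$ gives
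$$\mathsf E_k^Q[(\Delta_k-Jw)^+\mid\mathcal F_{k-1}]\le4\,\mathsf E[(20N_{2\gamma}-Jw)^+]\le\delta b .$$
Adding (2.5), we get
$$\limsup_{\gamma\to\infty}\mathcal V_\infty(\gamma)/b\le(1+\delta)\big((1+\delta)C_0+3\delta\big)+\delta .$$
Let $\delta\to0$. ∎

Theorems 3.2(3) and 4.1 extend to the periodic LFLs considered by Hou et al. (2023).

**Corollary 4.4.** *Suppose that each $\mathcal P_n$ satisfies (A) with its own density $\bar g_n\in\mathcal P_n$, and that $\bar g_{n+T}=\bar g_n$. Define $\ell_j$ and $\Theta_j$ for each phase $j=1,\dots,T$. Realize the $\Theta_j$ as nondecreasing functions of one uniform variable. Put $\Theta=\max_j\Theta_j$ and $\Psi(\gamma)=\mathsf E[d_\gamma(\Theta)]$. Then, for $\gamma\ge1$,*
$$\tfrac12\big(1+\Psi(\gamma)\big)\le\mathcal V_\infty(\gamma)\le T\big(10+80\,\Psi(\gamma)\big).$$
*If $\min_j\ell_j$ varies slowly at zero, then $\mathcal V_\infty(\gamma)\sim\gamma\min_j\ell_j(1/\gamma)$.*

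*Proof.* The coupling gives $\mathsf P(\Theta<p)=\min_j\mathsf P(\Theta_j<p)$ and $F_\Theta=\min_jF_{\Theta_j}$. By (3.2), $F_\Theta\sim\min_j\ell_j$ at zero.

For the lower bounds, condition on $(\Theta_j)$ and draw the observations independently, using $u_{\Theta_j}^\#$ in phase $j$. All these densities are at most $f/(1-\Theta)$. Apart from the marginal constraint, this is the only property of the densities used in the two lower bounds.

For the upper bounds, use blocks of length $TKn$. In each block, count only the $Kn$ ranks of a phase that minimizes $\mathsf P(\Theta_j<\theta_n)$. The false alarm bound and (3.5) remain valid, and (3.4) holds with $TK$ in place of $K$ and the same $H$. The rest of both proofs is unchanged. ∎

## 5. Conditions for Robust Asymptotic Optimality under Finite-Range Dependence

We now interpolate between $m=1$ and $m=\infty$. The first result shows that a single test has the optimal order for every range of dependence.

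**Theorem 5.1.** *Suppose that (A) holds. There are constants $c_1,c_2>0$ and $a\in[1/4,1)$, depending only on $f$ and $\bar g$, such that for all $\gamma\ge2$ and $1\le m\le\infty$,*
$$c_1\big(\log\gamma+\mathsf E[N_\gamma\wedge m]\big)\le\mathcal V_m(\gamma)\le\mathrm{WADD}_m(\tau_a)\le c_2\big(\log\gamma+\mathsf E[N_\gamma\wedge m]\big).$$

*Proof.* The lower bound follows from Theorem 3.2(1), Lemma 4.2 and the inequalities $\mathcal V_m\ge\mathcal V_1\ge1$.

Since $F_\Theta(0)=\ell(0)<1$, we can choose $p\in(0,1)$ and $a$ so that $q=F_\Theta(p)/a<1$. For $m=\infty$, integrate (3.4). Otherwise, let $n$ be the least power of two with $n\ge\max(m,d_\gamma(p))$. By (3.4),
$$\mathsf E_k^Q[\Delta_k\wedge2Kn\mid\mathcal F_{k-1}]\le2K+\frac{4K}a\,\mathsf E[N_\gamma\wedge n].$$
If $n\ge\gamma$, then $\Delta_k\le H\le2Kn$, so this bounds the whole delay.

If $n<\gamma$, consider the first, third, fifth, and later odd-numbered full post-change blocks of length $Kn$. Under $Q\in\mathcal Q_m$ they are mutually independent. By (3.5), each fails to signal with probability at most $z=\mathsf P(N_\gamma>n)/a\le q$. Thus $\mathsf P_k^Q(\Delta_k>2jKn\mid\mathcal F_{k-1})\le z^j$, and
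$$\mathsf E_k^Q[(\Delta_k-2Kn)^+\mid\mathcal F_{k-1}]\le\frac{2Knz}{1-q}\le\frac{2K}{a(1-q)}\,\mathsf E[N_\gamma\wedge n].$$

Finally, $N_\gamma\wedge n\le2(N_\gamma\wedge m)+2d_\gamma(p)$, and $d_\gamma(p)\le p^{-1}\log(1+\gamma)$. ∎

The second result identifies the range of dependence up to which the classical delay survives.

**Theorem 5.2.** *Suppose that (A) holds, and let $m=m_\gamma$ depend on $\gamma$.*

1. *If $m_\gamma=o(\log\gamma)$, then the CUSUM test (1.1) with $g=\bar g$ and $A=\log\gamma$ is asymptotically robust optimal:*
$$\mathrm{WADD}_m(\tau_c)\sim\mathcal V_m(\gamma)\sim(\log\gamma)/I .$$
2. *Otherwise, $\limsup_{\gamma\to\infty}\mathcal V_m(\gamma)/\log\gamma>1/I$.*

*Proof.* For part (2), there is a $\delta>0$ with $m_\gamma\ge\delta\log\gamma$ along a sequence $\gamma\to\infty$. Apply Lemma 4.2 to the schedule of Lemma 2.2, and use the monotonicity of $\mathcal V_m$ in $m$.

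For part (1), the lower bound is Lemma 4.2 with the constant schedule. The threshold $\log\gamma$ ensures $\mathsf E_\infty[\tau_c]\ge\gamma$ (Lorden 1971). It remains to bound the delay.

Fix $\varepsilon\in(0,I/3)$ and let $n=\lceil(\log\gamma)/(I-3\varepsilon)\rceil$. Put $Z_i=\log L(Y_i)$, and let $Z_i^c$ be $Z_i$ clipped to $[-c,c]$. Then $Z_i\ge Z_i^c-(Z_i+c)^-$. Stochastic boundedness gives $\mathsf E[Z_i^c]\ge I-\varepsilon$ for all large $c$. It also gives
$$\mathsf E[(Z_i+c)^-]\le\eta(c):=\mathsf E_{\bar g}[(\log L+c)^-],$$
and $\eta(c)\to0$ as $c\to\infty$.

Over any window of $n$ consecutive indices, the sum of the $Z_i^c$ has variance at most $2mnc^2$. The Chebyshev and Markov inequalities give
$$\mathsf P\Big(\sum_iZ_i<\log\gamma\Big)\le\frac{2mc^2}{n\varepsilon^2}+\frac{\eta(c)}\varepsilon .$$
Letting $\gamma\to\infty$ and then $c\to\infty$, we see that this probability tends to zero, uniformly over windows and over $Q\in\mathcal Q_m$.

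Post-change windows separated by gaps of length $m$ are independent. The test stops by the end of the first window whose sum reaches $\log\gamma$. Hence $\mathrm{WADD}_m(\tau_c)\le(n+m)(1+o(1))$. Let $\varepsilon\to0$. ∎

## 6. Examples of Least Favorable Laws

In each family below the likelihood ratio is monotone, and Assumption (A) follows. The first two families are those of Hou et al. (2023).

**Example 6.1 (Gaussian LFL).** Let $f=\mathcal N(0,1)$ and $\mathcal P_n=\{\mathcal N(\mu,1):\mu\ge\bar\mu\}$ with $\bar\mu>0$. The post-change process need not be jointly Gaussian. Here
$$\ell(p)=\exp\big(\bar\mu\,\Phi^{-1}(p)-\bar\mu^2/2\big),$$
and $\Phi^{-1}(p)=-\sqrt{2\log(1/p)}+o(1)$ as $p\downarrow0$. So $\ell$ varies slowly, and Theorem 4.1 gives
$$\mathcal V_\infty(\gamma)\sim\gamma\exp\Big(-\bar\mu\sqrt{2\log\gamma}-\frac{\bar\mu^2}2\Big).$$
Under independence the delay is asymptotic to $2(\log\gamma)/\bar\mu^2$.

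The gap is large at finite $\gamma$. Take $\bar\mu=0.5$, $\gamma=10^6$ and $p=10^{-7}$. By Theorem 3.2 and (3.2),
$$\mathcal V_\infty(\gamma)\ge\tfrac12(1-p)\,\ell(p)\,d_\gamma(p)>31{,}000,$$
whereas $(\log\gamma)/I$ is about $111$.

If the lower bounds $\bar\mu_n>0$ are periodic, Corollary 4.4 gives the same asymptotic formula with $\bar\mu=\max_n\bar\mu_n$. Only the strongest phase matters. Under independence, by contrast, the divergences are averaged over a period.

**Example 6.2 (Poisson LFL).** Let $f=\mathrm{Pois}(\lambda_0)$ and $\mathcal P_n=\{\mathrm{Pois}(\lambda):\lambda\ge\bar\lambda\}$ with $\bar\lambda>\lambda_0>0$. Then $\ell(0)=e^{-(\bar\lambda-\lambda_0)}>0$, and
$$\mathcal V_\infty(\gamma)\sim e^{-(\bar\lambda-\lambda_0)}\gamma .$$
For the values $\lambda_0=1$ and $\bar\lambda=2$ used by Hou et al. (2023) on infection counts, the minimax delay is asymptotic to $\gamma/e$.

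**Example 6.3 (Exponential LFL).** Suppose that the times between cases are monitored. Let $f$ be exponential with rate $1$, and let $\mathcal P_n$ contain the exponential laws with rate at least $\bar\lambda>1$. Then $\ell(u)=\bar\lambda u^{\bar\lambda-1}$, and $\Theta$ has density $\bar\lambda(\bar\lambda-1)\theta^{\bar\lambda-2}(1-\theta)$. So $\Psi(\gamma)$ has the order of $\int_0^1\theta^{\bar\lambda-3}\log(1+\gamma\theta)\,d\theta$. By Theorem 3.2, as $\gamma\to\infty$ with $\bar\lambda$ fixed,
$$\mathcal V_\infty(\gamma)\asymp\begin{cases}\gamma^{2-\bar\lambda},&1<\bar\lambda<2,\\ (\log\gamma)^2,&\bar\lambda=2,\\ \log\gamma,&\bar\lambda>2.\end{cases}$$
A logarithmic delay can thus be guaranteed exactly when the least favorable rate is more than twice the pre-change rate.

## 7. Conclusion

A least favorable law still controls the detection delay when the post-change observations are dependent, but the relevant quantity is the lower tail of its likelihood ratio. For a time-invariant LFL we found Lorden's minimax delay within absolute constants. We found it to first order in the slowly varying and logarithmic regimes, and we did the same for the Bayesian problem with a geometric prior. The robust CUSUM test remains asymptotically optimal when the range of dependence is $o(\log\gamma)$, and beyond that range no test retains the classical constant. We have not determined the leading constant in the polynomial regime of Example 6.3, or the minimax delay for LFLs that are not periodic.

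## References

Bingham, N. H., C. M. Goldie, and J. L. Teugels. 1987. *Regular Variation*. Cambridge University Press.

Cover, T. M., and J. A. Thomas. 2006. *Elements of Information Theory*. 2nd ed. Wiley.

Hardy, G. H., J. E. Littlewood, and G. Pólya. 1952. *Inequalities*. 2nd ed. Cambridge University Press.

Hoeffding, W. 1965. "Asymptotically optimal tests for multinomial distributions." *Annals of Mathematical Statistics* 36: 369–401.

Hou, Y., H. Bidkhori, and T. Banerjee. 2024. "Robust quickest change detection in multi-stream non-stationary processes." arXiv:2412.04493.

Hou, Y., Y. Oleyaeimotlagh, R. Mishra, H. Bidkhori, and T. Banerjee. 2023. "Robust quickest change detection in non-stationary processes." arXiv:2310.09673.

Huang, A., J. Lee, and Y. Xie. 2027. "A predictive framework for non-stationary change-point detection." arXiv:2612.45359.

Khinchin, A. Ya. 1938. "On unimodal distributions" (in Russian). *Izvestiya Nauchno-Issledovatel'skogo Instituta Matematiki i Mekhaniki (Tomsk)* 2: 1–7.

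Lai, T. L. 1998. "Information bounds and quick detection of parameter changes in stochastic systems." *IEEE Transactions on Information Theory* 44: 2917–2929.

Lai, T. L., and H. Robbins. 1976. "Maximally dependent random variables." *Proceedings of the National Academy of Sciences* 73: 286–288.

Liang, Y., A. G. Tartakovsky, and V. V. Veeravalli. 2023. "Quickest change detection with non-stationary post-change observations." *IEEE Transactions on Information Theory* 69: 3400–3414.

Lorden, G. 1971. "Procedures for reacting to a change in distribution." *Annals of Mathematical Statistics* 42: 1897–1908.

Molloy, T. L., and J. J. Ford. 2016. "Asymptotic minimax robust quickest change detection for dependent stochastic processes with parametric uncertainty." *IEEE Transactions on Information Theory* 62: 6594–6608.

Molloy, T. L., and J. J. Ford. 2018. "Minimax robust quickest change detection in systems and signals with unknown transients." *IEEE Transactions on Automatic Control* 64: 2976–2982.

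Moustakides, G. V. 1986. "Optimal stopping times for detecting changes in distributions." *Annals of Statistics* 14: 1379–1387.

Page, E. S. 1954. "Continuous inspection schemes." *Biometrika* 41: 100–115.

Pergamenchtchikov, S. M., and A. G. Tartakovsky. 2015. "Asymptotically optimal pointwise and minimax quickest change-point detection for dependent data." arXiv:1510.02903.

Ramdas, A. 2026. "A complete characterization of sequential testability and change detectability in i.i.d. models." arXiv:2609.05752.

Rüger, B. 1978. "Das maximale Signifikanzniveau des Tests: Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen." *Metrika* 25: 171–178.

Rüschendorf, L. 2009. "On the distributional transform, Sklar's theorem, and the empirical copula process." *Journal of Statistical Planning and Inference* 139: 3921–3927.

Shiryaev, A. N. 1963. "On optimum methods in quickest detection problems." *Theory of Probability and Its Applications* 8: 22–46.

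Tartakovsky, A. G., and V. V. Veeravalli. 2005. "General asymptotic Bayesian theory of quickest change detection." *Theory of Probability and Its Applications* 49: 458–497.

Unnikrishnan, J., V. V. Veeravalli, and S. P. Meyn. 2011. "Minimax robust quickest change detection." *IEEE Transactions on Information Theory* 57: 1604–1614.
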